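# Two Frames per Episode: Sharp Limits of Second-Order Imitation Learning from States

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu et al. (2025) state that matching the diffusion scores of state distributions yields an imitation gap that shrinks with the variance $\sigma^2$ of the expert's return. We determine how much of each expert episode must be observed for such a bound to be possible. We assume known dynamics, costs in $[0,1]$, a horizon $H$ that is a power of two, and a class of $M$ Markov policies containing the expert. Given $k$ states from each of $N\ge\log M$ episodes, we find the minimax gap up to universal constants, for every $k$ and $\sigma$.

Write $\varepsilon=(\log M)/N$. With one state per episode the gap is $\Theta(H\sqrt\varepsilon)$, even at $\sigma=0$. We also give a direct counterexample to the stated second-order bound. A second state changes the rate, and its position matters. At $\sigma=0$ and large $N$, consecutive pairs give $\Theta(H^2\varepsilon)$, while pairs at a random dyadic lag give $\Theta(H\varepsilon\log H)$, which is optimal. If $M\ge(\log_2H)^2$, choosing the observation times adaptively does not improve the minimax rate.

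## 1 Introduction

Many imitation learning (IL) methods compare the learner with the expert one state at a time. SMILING (Wu et al., 2025) does so by score matching, which controls the Hellinger distance between the two occupancy measures. Its authors state a *second-order* guarantee: from $N$ independent expert states, the gap is of order
$$\sigma\sqrt\varepsilon+H\varepsilon. \tag{1}$$
Here $\sigma^2$ is the variance of the expert's total cost, and $\varepsilon$ is the log-size of the hypothesis class divided by $N$. For small $\sigma$, this would improve substantially on the rate $H\sqrt\varepsilon$ of integral probability metric (IPM) methods.

However, return variance depends on correlations across time, and an occupancy measure discards them. Bounds like (1) are known when entire episodes are observed. We therefore ask:

> ***How many states of an episode, and which ones, must a learner see to benefit from low return variance?***

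We call an observed state a *frame*. For a finite realizable class of Markov policies and known dynamics, we prove the following minimax rates. Each is tight up to universal constants, including the logarithm.

| Observed in each episode | Minimax gap |
|---|---|
| One frame | $H\sqrt\varepsilon$ |
| Two consecutive frames | $\min\{H\sqrt\varepsilon,\ \sigma\sqrt{H\varepsilon}+H^2\varepsilon\}$ |
| Two optimally placed frames | $\min\{H\sqrt\varepsilon,\ \sigma\sqrt{H\varepsilon}+H\varepsilon\log H\}$ |
| $k\ge2$ consecutive frames | $\min\{H\sqrt\varepsilon,\ \sigma\sqrt{H\varepsilon/k}+H^2\varepsilon/k\}$ |
| $k\ge2$ optimally placed frames | $\sigma\sqrt\varepsilon+H\varepsilon+\min\{H\sqrt{\varepsilon/k},\ \sigma\sqrt{H\varepsilon/k}+H\varepsilon(\log H)/k\}$ |

The first row shows that **from independent states, no algorithm improves on the IPM rate in the worst case, even for optimal experts with constant return.** The second and third rows show that **a random dyadic lag between two frames reduces quadratic compounding to $H\log H$.** The last row shows that (1) is attainable for all $\sigma$ and $\varepsilon$ exactly when $k=\Omega(H)$. At $\sigma=0$, the threshold is only $k=\Omega(\log H)$.

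## 2 Related Works

**Second-order bounds in IL.** Foster et al. (2024) prove a bound of the form (1), up to logarithms, for log-loss behavior cloning. Li et al. (2026) prove second-order bounds for model-based adversarial IL with a reward class. Both also give variance-dependent lower bounds. Zhou et al. (2026) obtain fast rates for a regularized imitation gap. All three use complete state-action trajectories. The conversion of Hellinger distance into a second-order bound follows Wang et al. (2024), and our Lemma 2 builds on it.

**Matching pairs of states.** Torabi et al. (2018) match consecutive pairs. Żołna et al. (2019) propose pairs with random time gaps to handle differing action spaces, and evaluate them empirically. The idea of a random lag is therefore not new. Our contribution is an optimal lag distribution and its exact statistical value.

**Comparing Markov chains through marginals.** Daskalakis and Pan (2017) bound the squared Hellinger distance between Markov chains by a sum over consecutive pairs. Together with Wang et al. (2024), this bounds the value difference by $O(\sigma\sqrt{H\delta}+H^2\delta)$, where $\delta$ is the average squared Hellinger distance between pair marginals. This is the best earlier variance-dependent two-frame bound that we know. We show that it is tight for consecutive pairs until the slow rate takes over, and we replace $H^2$ by $H\log H$ using other pairs. Dyadic decomposition, truncation, and second-moment bounds on likelihood ratios are classical tools.

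## 3 Preliminaries

### 3.1 Markov Decision Processes

The horizon is $H=2^J$ with $J\ge2$. A cost $c:\mathcal S\to[0,1]$ assigns to a trajectory $\tau=(s_1,\dots,s_H)$ the return $R=\sum_hc(s_h)$. We write $V^\pi$ and $\mathrm{Var}^\pi$ for the mean and variance of $R$ under $\pi$, and use the same notation for laws on trajectories. The occupancy measure $d^\pi$ is the law of $s_h$ at a uniform time $h$.

We set $D_H^2(P,Q)=\frac12\int(\sqrt{dP}-\sqrt{dQ})^2$. The symbols $\lesssim,\gtrsim,\asymp$ hide only universal constants. The projection of $z$ onto $[-L,L]$ is $[z]_L$.

### 3.2 Imitation from Frames

An instance consists of an MDP, a class $\Pi$ of at most $M$ Markov policies, an expert $\pi^e\in\Pi$, and a cost with $\mathrm{Var}^{\pi^e}\le\sigma^2$. Throughout, $M\ge2$, $0\le\sigma\le H$, and $\varepsilon=(\log M)/N\le1$.

A *$k$-frame scheme* is a distribution $\nu$ on sets $F\subseteq\{1,\dots,H\}$ of size at most $k$. In each of $N$ independent expert episodes, $F\sim\nu$ is drawn independently and $(F,s_F)$ is recorded. One uniform frame gives a time-stamped sample from $d^{\pi^e}$.

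The learner knows $\Pi$ and the dynamics, but not the cost. It may output any randomized, history-dependent policy $\hat\pi$. Define
$$\mathrm{Risk}(\nu)=\inf_{\text{learners}}\ \sup_{\text{instances}}\ \mathbb E\big[V^{\hat\pi}-V^{\pi^e}\big].$$
Knowing the dynamics isolates the price of expert data, as in the sample-complexity discussion of Wu et al.

An *adaptive* learner uses no fixed scheme. It queries frames one at a time and in any order, at most $k$ per episode. Each query may depend on the MDP, on $\Pi$, and on all earlier answers.

For trajectory laws $P,Q$ with marginals $P_F,Q_F$, let
$$\delta_\nu(P,Q)=\mathbb E_{F\sim\nu}D_H^2(P_F,Q_F).$$
This is the squared Hellinger distance between the two laws of one record.

## 4 Algorithm

A *dyadic interval* is a set of times $I=(l,r]=(i2^j,(i+1)2^j]\subseteq(0,H]$ with $0\le j\le J$.

**Definition 1 (Dyadic pair).** Draw a dyadic interval $I=(l,r]$ with probability
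$$\mu(I)\ \propto\ \frac{|I|}{J+1}+\sqrt{|I|},$$
and record $x_I=(s_l,s_r)$. If $l=0$, record only $s_r$.

The first term gives every scale equal weight, and the second adds weight to short lags. The normalizing constant is at most $H+H\sum_j2^{-j/2}\le5H$.

> **Algorithm 1** (Multiscale frame matching)
>
> 1. For each expert episode, toss a fair coin. On heads, record $k$ independent uniform times. On tails, record $\lfloor k/2\rfloor$ independent dyadic pairs. If $k=1$, always use heads.
> 2. Return a policy $\hat\pi\in\Pi$ that maximizes the likelihood of the records.

For intuition, suppose that $\sigma=0$. Along expert trajectories, the expert's cost-to-go then moves by at most one per step. A learner may cause it to jump by some $\Delta\gg1$. A consecutive pair catches this jump with probability $1/H$, even if $\Delta$ is of order $H$. A pair whose lag is a small multiple of $\Delta$ catches it with probability of order $\Delta/H$, in proportion to the damage. Since $\Delta$ is unknown, the pairs must be spread over $\log H$ scales.

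## 5 Theoretical Results

**Theorem 1 (Optimal frames).** For $1\le k\le H$, the infimum over $k$-frame schemes satisfies
$$\inf_\nu\mathrm{Risk}(\nu)\ \asymp\ \sigma\sqrt\varepsilon+H\varepsilon+\min\left\{H\sqrt{\frac\varepsilon k},\ \ \sigma\sqrt{\frac{H\varepsilon}{k-1}}+\frac{H\varepsilon\log H}{k-1}\right\},$$
where the second entry of the minimum is $+\infty$ for $k=1$.

Algorithm 1 attains this rate without knowing $\sigma$. The lower bound holds for finite MDPs with deterministic, optimal experts. If $M\ge J^2$, it also holds for adaptive learners.

**Theorem 2 (Consecutive frames).** For $2\le k\le H$, the infimum over schemes supported on sets of at most $k$ consecutive times satisfies
$$\inf_\nu\mathrm{Risk}(\nu)\ \asymp\ \min\left\{H\sqrt\varepsilon,\ \ \sigma\sqrt{\frac{H\varepsilon}k}+\frac{H^2\varepsilon}k\right\}.$$

Thus, at $\sigma=0$ and large $N$, a clip needs order $H/\log H$ frames to match one dyadic pair. An arbitrary random lag does not suffice either: two independent uniform times have risk $\gtrsim\min\{H\sqrt\varepsilon,H^2\varepsilon\}$ (Appendix B.3).

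The upper bound in Theorem 1 rests on an inequality that does not depend on how the policy was learned.

**Theorem 3 (From frames to values).** Let $P$ be the law of a Markov chain, possibly time-inhomogeneous, with $\mathrm{Var}^P\le\sigma^2$. Let $Q$ be any law on trajectories with $\delta_\nu(P,Q)\le\delta$.

(a) If $\nu$ records $k$ independent uniform times, then
$$|V^Q-V^P|\lesssim\sigma\sqrt\delta+H\sqrt{\delta/k}+H\delta.$$

(b) If $\nu$ records $m$ independent dyadic pairs, then
$$|V^Q-V^P|\lesssim\sigma\sqrt{\Big(1+\frac Hm\Big)\delta}+\Big(1+\frac{\log H}m\Big)H\delta.$$

Since $Q$ need not be Markov, this covers mixtures of policies such as the output of SMILING. We prove the upper bounds in Appendix A and the lower bounds in Appendix B.

**Consequences for score matching.** The main theorem of Wu et al. bounds the gap of SMILING by
$$\widetilde O\Big(\sqrt{\min(\mathrm{Var}^{\pi^e},\mathrm{Var}^{\hat\pi})\,\epsilon_{\rm tot}}+H\epsilon_{\rm tot}\Big). \tag{2}$$
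The total error $\epsilon_{\rm tot}$ is the sum of the score, RL, average-regret and misspecification errors. Their regularity assumption requires Lipschitz diffusion scores and a bounded second moment for every occupancy measure. The diffusion is the Ornstein–Uhlenbeck process on $[0,T]$.

**Proposition 4.** For every $H$ as above, $p\in(0,1/2]$ and $T\ge1$, there are an MDP on $\mathbb R$ satisfying this regularity assumption, an expert, and a one-element policy class not containing the expert, with the following property. SMILING with exact scores and exact RL has
$$\epsilon_{\rm tot}\le p^2,\qquad \mathrm{Var}^{\pi^e}\le p^2,\qquad V^{\hat\pi}-V^{\pi^e}\ge Hp/5.$$

Here (2) is $\widetilde O(Hp^2)$, so it fails as $p\to0$. The step responsible is in their Appendix C.3, where $H^2\,\mathrm{Var}_{s\sim d^\pi}c(s)$ is identified with $\mathrm{Var}^\pi$. Their argument supports (2) with the former quantity in place of the latter. That quantity is at most $HV^\pi$, so the example does not affect their first-order bound.

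Matching scores of dyadic pairs does yield a bound in terms of return variance.

**Corollary 5.** Let $\mathcal S\subseteq\mathbb R^d$, let $\pi^e$ be Markov with $\mathrm{Var}^{\pi^e}\le\sigma^2$, and let $\hat\pi$ be any policy. Let $p^\pi_{I,t}$ be the law of $x_I$ under $\pi$ after diffusion time $t$. For both policies and every $I$, assume that these laws have Lipschitz scores and that $\mathbb E\|x_I\|^2\le m_2$. Suppose Lipschitz vector fields $g_I$ satisfy
$$\mathbb E_{I\sim\mu}\,\mathbb E_{t\sim U[0,T]}\,\mathbb E_{x\sim p^\pi_{I,t}}\big\|g_I(x,t)-\nabla\log p^\pi_{I,t}(x)\big\|^2\le\epsilon_{\rm pair}\quad\text{for }\pi\in\{\pi^e,\hat\pi\}.$$
Then, with $\delta=T\epsilon_{\rm pair}+(m_2+d)e^{-T}$,
$$|V^{\hat\pi}-V^{\pi^e}|\lesssim\sigma\sqrt{H\delta}+H\delta\log H.$$

Both statements are proved in Appendix C.

## 6 Conclusion

In the finite realizable setting, low return variance has no minimax value when episodes are observed one state at a time. Two well-placed frames recover a $1/N$ rate at zero variance, with horizon dependence exactly $H\log H$. The full second-order rate requires a constant fraction of each episode. These results concern expert data only. We have not bounded the computation or the environment interaction needed to match the frame distributions.

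## A Proofs of the Upper Bounds

### A.1 Supporting Lemmas

Fix the Markov law $P$ and put $Y=R-V^P$, so that $|Y|\le H$. Using the transition kernels of $P$, define at every state
$$W_h(s)=\mathbb E_P\Big[\sum_{t>h}c(s_t)\,\Big|\,s_h=s\Big]\in[0,H-h].$$
Set $W_0=V^P$, with $s_0$ a dummy state. For any interval $I=(l,r]$, define
$$u_I=W_r(s_r)-W_l(s_l),\qquad D_I=u_I+\sum_{h\in I}c(s_h).$$
Both are additive over adjacent intervals, $|D_I|\le H$, and $D_{(0,H]}=Y$. Under $P$, the variables $D_{\{h\}}$ are martingale differences. Hence, for every partition $\mathcal I$ of $(0,H]$ into intervals,
$$\sum_{I\in\mathcal I}\mathbb E_PD_I^2=\mathrm{Var}^P\le\sigma^2. \tag{3}$$

The first lemma bounds the centered return of *every* trajectory by a sum of two-frame functions whose size is controlled by their lag.

**Lemma 1.** For $\lambda>0$, let $t_I=2|I|+\lambda\sqrt{|I|}$. There are functions $f_I$ of $x_I$, indexed by the dyadic intervals, such that:

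1. $Y\le\sum_If_I$ on every trajectory;
2. $|f_I|\le9t_I$;
3. $f_I=D_I\mathbf 1\{|I|=1\}+r_I$, where $\sum_I\mathbb E_P|r_I|\le128\sigma^2/\lambda$.

*Proof.* Let $\bar u_I=[u_I]_{t_I}$ and $b_I=\mathbf 1\{|u_I|>t_I\}$. Define
$$f_I=7t_Ib_I\quad\text{if }|I|>1,\qquad f_I=7t_Ib_I+c(s_h)+\bar u_I\quad\text{if }I=\{h\}.$$
Item 2 is immediate.

For an interval $I$ with halves $I',I''$, let $e_I=\bar u_I-\bar u_{I'}-\bar u_{I''}$. By additivity, $e_I=0$ unless one of $b_I,b_{I'},b_{I''}$ equals one. Since $t_{I''}=t_{I'}\le t_I\le2t_{I'}$, we also have $|e_I|\le\min\{3t_I,4t_{I'}\}$. Therefore
$$|e_I|\le3t_Ib_I+4t_{I'}b_{I'}+4t_{I''}b_{I''},\qquad\text{and so}\qquad\sum_{|I|>1}|e_I|\le7\sum_It_Ib_I.$$
At the root, $u_{(0,H]}=-V^P$ is unchanged by clipping. Telescoping down the dyadic tree gives
$$Y=\sum_h\big(c(s_h)+\bar u_{\{h\}}\big)+\sum_{|I|>1}e_I,$$
which proves item 1.

If $b_I=1$, then $|u_I|>2|I|\ge2|D_I-u_I|$, so $|u_I|\le2|D_I|$. Thus both $t_Ib_I$ and $|\bar u_I-u_I|$ are at most $|u_I|b_I\le4D_I^2/t_I$. It follows that $|r_I|\le32D_I^2/t_I$. Applying (3) at each level gives
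$$\sum_I\mathbb E_P|r_I|\le\frac{32\sigma^2}\lambda\sum_{j\ge0}2^{-j/2}\le\frac{128\sigma^2}\lambda.\qquad\square$$

The second lemma changes measure from $P$ to $Q$. Its last term involves the range of one summand rather than the range of the sum. This produces the factor $1/m$ in Theorem 3(b), although all $m$ pairs come from the same episode.

**Lemma 2.** Let the frame set $F\sim\nu$ be determined by a random variable $\omega$ independent of $\tau$. Let $Z=\sum_i\xi_i$ be a function of $(\omega,s_F)$. Assume that:

- for every fixed $\tau$, the $\xi_i$ are independent, $|\xi_i|\le\rho$, and $\mathbb E[Z\mid\tau]\ge Y$;
- $Z=Z_0+Z_1$, where $\mathbb E_PZ_0=0$, $\mathbb E_PZ_0^2\le v$, and $\mathbb E_P|Z_1|\le\zeta$.

If $\delta_\nu(P,Q)\le\delta$, then $V^Q-V^P\lesssim\zeta+\sqrt{v\delta}+(H+\rho)\delta$.

*Proof.* Fix $L\ge H+\rho$ and let $\phi(z)=[z]_L+132[z]_L^2/L$.

*Step 1: $\mathbb E[\phi(Z)\mid\tau]\ge Y$ for every $\tau$.* All expectations in this step are conditional on $\tau$. Put $x=\mathbb EZ^2$. Independence gives $\mathbb E(Z-\mathbb EZ)^4\le3x^2+4\rho^2x$. Since $(\mathbb EZ)^4\le x^2$, we get $\mathbb EZ^4\le32x(x+L^2)$. By Cauchy–Schwarz,
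$$x^2\le\mathbb E\frac{Z^2}{Z^2+L^2}\cdot\mathbb E\big[Z^2(Z^2+L^2)\big]\le\frac{\mathbb E[Z]_L^2}{L^2}\cdot33x(x+L^2).$$
Hence $\mathbb E[Z]_L^2\ge\min\{x,L^2\}/66$.

Now $Y\le\mathbb EZ$, $Y\le L$, and $|z-[z]_L|\le z^2/L$. Therefore
$$Y-\mathbb E[Z]_L\le\min\{x/L,\,2L\}\le132\,\mathbb E[Z]_L^2/L.$$

*Step 2: moments under $P$.* The function $\phi$ is $265$-Lipschitz. It satisfies $\phi(z)\le z+133z^2/L$ and $|\phi(z)|\le133\min\{|z|,L\}$. Moreover, $\min\{|Z|,L\}^2\le2Z_0^2+2L|Z_1|$. Consequently,
$$\mathbb E_P\phi(Z)\lesssim v/L+\zeta,\qquad\mathbb E_P\phi(Z)^2\lesssim v+L\zeta.$$

*Step 3: change of measure.* Let $\mathsf p,\mathsf q$ be the densities of $(\omega,s_F)$ under the two laws, so $\int(\sqrt{\mathsf q}-\sqrt{\mathsf p})^2\le2\delta$. Write
$$\mathsf q-\mathsf p=(\sqrt{\mathsf q}-\sqrt{\mathsf p})^2+2\sqrt{\mathsf p}\,(\sqrt{\mathsf q}-\sqrt{\mathsf p}).$$
Integrating against $\phi(Z)$ and using $2xy\le x^2/L+Ly^2$ gives
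$$\mathbb E_Q\phi(Z)-\mathbb E_P\phi(Z)\le268L\delta+\mathbb E_P\phi(Z)^2/L.$$
The three steps yield $\mathbb E_QY\lesssim\zeta+v/L+L\delta$. Take $L=H+\rho+\sqrt{v/\delta}$, or let $L\to\infty$ if $\delta=0$. $\square$

### A.2 Proof of Theorem 3

Replacing $c$ by $1-c$ preserves the variance and reverses the sign of $V^Q-V^P$. A one-sided bound therefore suffices. By taking limits, we may assume $\sigma,\delta>0$.

**(a)** For the sampled times $h_i$, let $\xi_i=(Hc(s_{h_i})-V^P)/k$. Then $\mathbb E[Z\mid\tau]=Y$, and the conditional variance of $Z$ is at most $H^2/k$. Apply Lemma 2 with $Z_1=0$, $\rho=H$, and $v=\sigma^2+H^2/k$.

**(b)** For the sampled intervals $I_i$, let $\xi_i=f_{I_i}/(m\mu(I_i))$. Lemma 1 gives $\mathbb E[Z\mid\tau]\ge Y$. By Definition 1,
$$t_I/\mu(I)\le10H(J+1)+5\lambda H,\qquad\mu(\{h\})\ge1/(5H).$$
We may thus take $\rho\lesssim H(J+\lambda)/m$. Set
$$Z_0=\frac1m\sum_{i=1}^m\frac{D_{I_i}\mathbf 1\{|I_i|=1\}}{\mu(I_i)},\qquad Z_1=\frac1m\sum_{i=1}^m\frac{r_{I_i}}{\mu(I_i)}.$$
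Given $\tau$, the variable $Z_0$ has mean $Y$ and variance at most $(5H/m)\sum_hD_{\{h\}}^2$. Hence $\mathbb E_PZ_0=0$, and (3) gives $\mathbb E_PZ_0^2\le\sigma^2(1+5H/m)$. Lemma 1 also gives $\mathbb E_P|Z_1|\le128\sigma^2/\lambda$. By Lemma 2,
$$V^Q-V^P\lesssim\frac{\sigma^2}\lambda+\sigma\sqrt{\Big(1+\frac Hm\Big)\delta}+H\delta+\frac{H(J+\lambda)\delta}m.$$
Choose $\lambda=\sigma\sqrt{m/(H\delta)}$. $\square$

### A.3 Upper Bounds in Theorems 1 and 2

We recall the standard argument for maximum likelihood. Let $\delta_\pi$ denote $\delta_\nu$ between the trajectory laws of $\pi^e$ and $\pi$. Apply Markov's inequality to the square root of the likelihood ratio. It shows that $\pi$ has likelihood at least that of $\pi^e$ with probability at most $(1-\delta_\pi)^N$. Thus $\Pr(\delta_{\hat\pi}\ge x)\le Me^{-Nx}$, and
$$\mathbb E\,\delta_{\hat\pi}\le(1+\log M)/N\le3\varepsilon. \tag{4}$$

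**Theorem 1.** Since $\delta_\nu$ is linear in $\nu$, each branch of Algorithm 1 has distance at most $2\delta_{\hat\pi}$. Apply Theorem 3(a) and, for $k\ge2$, Theorem 3(b) with $m=\lfloor k/2\rfloor\ge(k-1)/2$. Take expectations using (4) and Jensen's inequality, and keep the smaller bound.

**Theorem 2.** Partition $(0,H]$ into $n=\lceil H/(k-1)\rceil\le2H/(k-1)$ intervals of length at most $k-1$. Choose one of them, $I=(l,r]$, uniformly, and record the times from $\max\{l,1\}$ to $r$. Apply Lemma 2 twice, each time with one summand and $Z_1=0$.

- For $Z=nD_I$, we have $\rho=nH$ and, by (3), $v=n\sigma^2$. The gap is $\lesssim\sigma\sqrt{n\delta}+nH\delta$.
- For $Z=n\sum_{h\in I}c(s_h)-V^P$, we have $\rho=2H$ and $v=4H^2$. The gap is $\lesssim H\sqrt\delta$ for $\delta\le1$.

Maximum likelihood, (4), and Jensen's inequality finish the proof. $\square$

## B Proofs of the Lower Bounds

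### B.1 The Construction

A *gadget* has $K\ge2$ channels and parameters $p\in(0,1/4]$ and $q\in[0,1/4]$. It occupies $n$ disjoint *blocks*, each consisting of $2\Delta$ consecutive times, with $n\Delta\ge H/4$. The state always contains the time, and outside the blocks it contains nothing else. Each block evolves as follows.

1. A fresh uniform vector $X\in\{0,1\}^K$ is drawn. The state shows $X$ during the first half.
2. The action at the last step of the first half *protects* at most one channel. All other actions have no effect.
3. The state shows a vector $X'$ during the second half, with coordinates drawn independently given the past. If $X_\theta=1$, then $X'_\theta=1$. If $X_\theta=0$, then $X'_\theta$ is $\mathrm{Ber}(q)$ when $\theta$ is protected and $\mathrm{Ber}(q+p)$ otherwise.

The policy $\pi_\theta$ always protects $\theta$, and $\Pi=\{\pi_1,\dots,\pi_K\}$. In instance $\theta$, the expert is $\pi_\theta$. The cost is $1-X_\theta$ in first halves, $X'_\theta$ in second halves, and zero outside the blocks.

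A block therefore costs $\Delta+\Delta\mathbf 1\{X_\theta=0,X'_\theta=1\}$. The blocks are independent under the expert, so
$$\mathrm{Var}^{\pi_\theta}\le n\Delta^2q/2\le H\Delta q. \tag{5}$$

For any policy $\pi$, let $w_\theta(\pi)\in[0,1/2]$ be the probability that $X_\theta=0$ and $\theta$ is protected, averaged over the blocks. In instance $\theta$,
$$V^\pi-V^{\pi_\theta}=n\Delta p\,\big(\tfrac12-w_\theta(\pi)\big). \tag{6}$$
In particular, the expert is optimal. At most one channel is protected, and $X$ is all ones with probability $2^{-K}$. Hence
$$\sum_\theta w_\theta(\pi)\le1-2^{-K}\le\min\{1,\,3K/8\}. \tag{7}$$

### B.2 Statistical Results

A learner *touches* a block if it observes a frame in it. It *splits* the block if it observes both halves. Let $A$ and $B$ be the numbers of touched and split blocks over all $N$ episodes, and define
$$\kappa=2Ap^2+\frac{2Bp^2}{q+p}.$$
Let $\mathbb P_\theta$ be the law of the transcript, including the learner's randomness, in instance $\theta$. Let $\mathbb P_0$ be its law when no channel is ever protected in the demonstrations.

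**Lemma 3.** Suppose a possibly adaptive learner satisfies $\mathbb E_0\kappa\le2^{-15}\log K$. Then its expected gap is at least $Hp/64$ in some instance $\theta$.

This remains true if the state has extra coordinates whose process in the demonstrations is independent of the gadget and has the same law under $\mathbb P_0$ and every $\mathbb P_\theta$.

*Proof.* Put $\gamma=2^{-10}$. Modify the learner so that it aborts, and outputs a fixed policy, just before any query that would take the running value of $\kappa$ above $\gamma\log K$. By Markov's inequality, $\mathbb P_0(\text{abort})\le1/32$.

Let $L_\theta=d\mathbb P_\theta/d\mathbb P_0$ for the modified transcript. Extra coordinates and previously seen halves do not change $L_\theta$. A newly seen half multiplies it by a factor that involves only channel $\theta$ and has conditional mean one under $\mathbb P_0$. The conditional variance of this factor is a Bernoulli divergence $\chi^2(y\,\|\,y_0)=(y-y_0)^2/(y_0(1-y_0))$. It vanishes except in three cases:

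| Newly seen half | $y$ | $y_0$ | Bound on $\chi^2$ |
|---|---|---|---|
| $X'$, with $X$ unseen | $\frac{1+q}2$ | $\frac{1+q+p}2$ | $\frac43p^2$ |
| $X'$, after seeing $X_\theta=0$ | $q$ | $q+p$ | $\frac{2p^2}{q+p}$ |
| $X$, after seeing $X'_\theta=1$ | $\frac q{1+q}$ | $\frac{q+p}{1+q+p}$ | $\frac{p^2}{q+p}$ |

In each case, the variance is at most the increment of $\kappa$, and that increment is determined before the answer is seen. Thus $L_\theta^2e^{-\kappa}$ is a supermartingale under $\mathbb P_0$, and
$$\mathbb E_0(L_\theta-1)^2\le K^\gamma-1\le\gamma K.$$

Under $\mathbb P_0$, the channels of a newly seen half are conditionally independent given the past transcript. So $L_\theta L_{\theta'}$ is a martingale for $\theta\ne\theta'$, and the variables $L_\theta-1$ are uncorrelated. By Cauchy–Schwarz,
$$\mathbb E_0\Big|\frac1K\sum_\theta(L_\theta-1)\Big|\le\sqrt\gamma=\frac1{32},\qquad\frac1K\,\mathbb E_0\max_\theta|L_\theta-1|\le\frac1{32}.$$

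The first inequality gives $K^{-1}\sum_\theta\mathbb P_\theta(\text{abort})\le1/16$. The second, together with (7), shows that the modified learner's output satisfies
$$\frac1K\sum_\theta\mathbb E_\theta w_\theta=\frac1K\,\mathbb E_0\sum_\theta L_\theta w_\theta\le\frac38+\frac1{32}.$$
The two learners agree unless an abort occurs, and $0\le w_\theta\le1/2$. For the original learner, this average is therefore at most $\frac38+\frac1{32}+\frac1{32}=\frac7{16}$. By (6), its gap averaged over $\theta$ is at least $n\Delta p/16\ge Hp/64$. $\square$

**Lemma 4.** Fix the blocks and let $K=M$. Let $\alpha\ge1$ and $0\le\beta\le\alpha$. Suppose that $\mathbb E_0A\le\alpha N$ and $\mathbb E_0B\le\beta N$ for all $p,q$. Then some instance with expert variance at most $\sigma^2$ has expected gap
$$\gtrsim\ \min\left\{H\sqrt{\frac\varepsilon\alpha},\ \ \sigma\sqrt{\frac{H\varepsilon}{\Delta\beta}}+\frac{H\varepsilon}\beta\right\},$$
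where the second entry is $+\infty$ if $\beta=0$.

*Proof.* With $c_0=2^{-18}$ and the same convention for $\beta=0$, choose
$$q=\min\Big\{\frac14,\frac{\sigma^2}{H\Delta}\Big\},\qquad p=c_0\min\Big\{\sqrt{\frac\varepsilon\alpha},\ \sqrt{\frac{q\varepsilon}\beta}+\frac\varepsilon\beta\Big\}. \tag{8}$$
The variance condition follows from (5), and $\alpha p^2\le c_0^2\varepsilon$.

If $\beta>0$, then either $p\le2c_0\sqrt{q\varepsilon/\beta}$ or $p\le2c_0\varepsilon/\beta$. In both cases, $\beta p^2/(q+p)\le2c_0\varepsilon$. Hence $\mathbb E_0\kappa\le6c_0\log K$, and Lemma 3 gives a gap of at least $Hp/64$.

If $q<1/4$, this is the claimed bound. If $q=1/4$, then $\beta\le\alpha$ implies $p\ge\frac{c_0}2\sqrt{\varepsilon/\alpha}$, which also suffices. $\square$

### B.3 Main Proof

**Theorem 1 for fixed schemes.** We apply Lemma 4 to three arrangements of blocks.

*(i) One long block.* Take $\Delta=H/2$ and $\alpha=\beta=1$. Since $\sigma\le H$ and $\varepsilon\le1$, the risk is $\gtrsim\sigma\sqrt\varepsilon+H\varepsilon$.

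*(ii) Blocks of length two.* Tile the horizon with $\Delta=1$, and take $\alpha=k$ and $\beta=k-1$. The risk is
$$\gtrsim\min\big\{H\sqrt{\varepsilon/k},\ \sigma\sqrt{H\varepsilon/(k-1)}\big\}.$$
For $k=1$, we have $\beta=0$, so the bound is $H\sqrt\varepsilon$ for every $\sigma$. This settles that case.

*(iii) The least observed scale.* Let $k\ge2$. For $j=1,\dots,J$, consider the dyadic intervals of length $2^j$ as blocks. A nonempty set $F$ splits exactly $|F|-1$ blocks over all these scales. Indeed, the split blocks are the branching nodes of the subtree spanned by the leaves $F$.

At some scale, the expected number of splits per episode is therefore at most $\beta=(k-1)/J$. With $\alpha=k$, the risk is
$$\gtrsim\min\big\{H\sqrt{\varepsilon/k},\ H\varepsilon J/(k-1)\big\}.$$

Averaging the three bounds and using $\min\{x,y+z\}\le\min\{x,y\}+\min\{x,z\}$ proves the claim.

**Theorem 1 for adaptive learners.** The bounds on $A$ and $B$ in (i) and (ii) hold for every transcript, so those arguments are unchanged.

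For (iii), we hide the scale in the policy class. Run all $J$ dyadic gadgets in parallel, each with $K=\lfloor M/J\rfloor$ channels. Action $(j,\theta)$ protects only channel $\theta$ of gadget $j$. The class $\Pi$ consists of the $JK\le M$ constant policies, and the cost in instance $(j,\theta)$ is that of channel $\theta$ in gadget $j$.

Since $M\ge J^2\ge4$, we have $K\ge\lfloor\sqrt M\rfloor\ge2$ and $\varepsilon':=(\log K)/N\ge\varepsilon/4$. In every gadget, use $q=0$ and
$$p=c_0\min\big\{\sqrt{\varepsilon'/k},\ J\varepsilon'/(k-1)\big\}.$$

The reference law $\mathbb P_0$ is now common to all scales. By the same count of branching nodes, some gadget $j$ has $\mathbb E_0B\le N(k-1)/J$. It also has $A\le Nk$, so $\mathbb E_0\kappa\le4c_0\log K$.

Under each expert $(j,\theta)$, the other gadgets are unprotected and independent of gadget $j$. Lemma 3 therefore applies with those gadgets as the extra coordinates. It gives a gap of at least $Hp/64$, which is the bound in (iii). $\square$

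**Theorem 2.** A set of at most $k$ consecutive times contains both $t$ and $t+1$ for at most $k-1$ values of $t$. For some integer $t\in[H/4,3H/4]$, this event thus has probability at most $2k/H$ under $\nu$.

Use the single block $(t-H/4,\,t+H/4]$, which a clip splits only on that event. Lemma 4 with $\Delta=H/4$, $\alpha=1$, and $\beta=\min\{1,2k/H\}$ gives the claimed bound. $\square$

**Two independent uniform times.** Such a pair splits a block of the length-two tiling with probability $1/H$. Lemma 4 with $\alpha=2$ and $\beta=1/H$ gives risk $\gtrsim\min\{H\sqrt\varepsilon,H^2\varepsilon\}$.

## C Proofs for Score Matching

**Proof of Proposition 4.** Start with four labels $1,2,3,4$, whose costs are $1,0,0,1$. The initial label is uniform on $\{1,2\}$. There are two actions, *safe* and *risky*, and the transitions are:

- Label 1 moves to 3 under the safe action. Under the risky action, it moves to 4 with probability $p$ and to 3 otherwise.
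- Label 2 moves to 4.
- Labels 3 and 4 move to a uniform label in $\{1,2\}$.

The expert always plays safe, so its return is exactly $H/2$. The only policy $\pi$ in the class always plays risky, and its gap is $Hp/4$. Their occupancies are $\frac14(1,1,1,1)$ and $\frac14(1,1,1-p,1+p)$. Thus $D_{\rm KL}(d^\pi\|d^{\pi^e})\le\chi^2(d^\pi\|d^{\pi^e})=p^2/2$.

Now let the state be the label plus independent $\mathcal N(0,\eta^2)$ noise, with $\eta\le1$. Costs and transitions use the label nearest to the state. Every policy's occupancy is then a mixture of four Gaussians with second moment at most $17$.

At each diffusion time, the components have means in $[0,4]$ and a common variance $v\in[\eta^2,1]$. The derivative of the score at $x$ is $-1/v+\mathrm{Var}(\text{component mean}\mid x)/v^2$. Its absolute value is at most $5\eta^{-4}$, so the regularity assumption holds.

The probability that any label in an episode is misread is at most $2He^{-1/(8\eta^2)}$. As $\eta\to0$, the return variance, the gap, and the mixture weights therefore converge to their noiseless values. The KL divergence between the mixtures is at most that between their weights. For small enough $\eta$,
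$$\mathrm{Var}^{\pi^e}\le p^2,\qquad V^\pi-V^{\pi^e}\ge Hp/5,\qquad D_{\rm KL}(d^\pi\|d^{\pi^e})<p^2.$$

With exact scores and one available policy, the score, regret, and RL errors vanish. The remaining misspecification error is the diffusion score divergence between $P=d^\pi$ and $Q=d^{\pi^e}$. For their Ornstein–Uhlenbeck evolutions $P_t,Q_t$, de Bruijn's identity states that
$$\frac d{dt}D_{\rm KL}(P_t\|Q_t)=-\mathbb E_{P_t}\|\nabla\log P_t-\nabla\log Q_t\|^2.$$
Hence
$$\epsilon_{\rm tot}=\frac1T\int_0^T\mathbb E_{P_t}\|\nabla\log P_t-\nabla\log Q_t\|^2\,dt\le\frac{D_{\rm KL}(P\|Q)}T<p^2.\qquad\square$$

**Proof of Corollary 5.** We use the following lemma from Wu et al. (2025, Appendix C.1). Let a law $P$ on $\mathbb R^{d'}$ have Lipschitz diffusion scores and second moment at most $m_2$. Let $g$ have mean squared score error $\epsilon$ under the diffusion of $P$, averaged over $t\in[0,T]$. Then the law $Q_g$, obtained by running the reverse diffusion with $g$ from $\mathcal N(0,\mathrm{Id})$, satisfies
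$$D_H^2(P,Q_g)\lesssim T\epsilon+(m_2+d')e^{-T}.$$

For each $I$, apply this lemma with $d'\le2d$ to the laws of $x_I$ under $\pi^e$ and under $\hat\pi$. Both are compared with the same law $Q_{g_I}$. The triangle inequality for $D_H$, followed by averaging over $I\sim\mu$, gives $\delta_\nu\lesssim\delta$ for the scheme that records one dyadic pair. Theorem 3(b) with $m=1$ completes the proof. $\square$
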